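\documentclass[12pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{application}{Application}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Add}{\mathrm{Add}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\eps}{\varepsilon}

\title{On Truthful Non-Bossy Mechanisms without Neutrality: Structure and Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic mechanisms that allocate $m$ indivisible goods, without money, to $n$ agents with strict additive valuations. Goods may be left unallocated. Babaioff and Manaker Morag showed that the truthful, non-bossy and neutral mechanisms are the serial-quota mechanisms, in which each agent has one turn and picks a fixed number of goods. What can be gained by giving up neutrality?

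We show that, for fixed $n$, every truthful non-bossy mechanism acts as a serial-quota mechanism on a constant fraction of the goods, in the following sense. Once the other goods are given suitable negligible values, it reproduces the outcome of one fixed serial-quota mechanism on every profile, after a renaming of the goods that may depend on the profile. Hence a name-independent requirement that ignores negligible goods can be met by truthful non-bossy mechanisms for every $m$ if and only if it can be met by serial-quota mechanisms for every $m$. We also find the exact limits of truthful non-bossy mechanisms for two fairness notions, for all $n\ge2$. The best approximation of the maximin share is $1/\lfloor (m-n+2)/2\rfloor$ when $m\ge n+2$, and an EF1 mechanism never gives an agent more than two goods, which is tight.
\end{abstract}

\section{Introduction}\label{sec:intro}

When indivisible goods are divided without money, the valuations by which fairness is judged are usually known only to the agents. A designer who wants truthful reporting to be a dominant strategy needs to know which mechanisms remain, and how fair they can be.

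For deterministic mechanisms and additive valuations, two characterizations are known that do not assume Pareto-efficiency. Amanatidis, Birmpas, Christodoulou and Markakis \cite{ABCM17} describe the truthful mechanisms for two agents that allocate all goods. Babaioff and Manaker Morag \cite{BM24} allow any number of agents and allow goods to be discarded. They assume instead that the mechanism is \emph{non-bossy} (a change of report that leaves an agent's bundle intact leaves all bundles intact) and \emph{neutral} (it commutes with renaming the goods). On strict valuations, only \emph{serial-quota mechanisms} survive: the agents come in a fixed order, and each picks a fixed number of the remaining goods. Strong negative results on fairness follow. They ask whether similar results hold for more than two agents without neutrality, even if non-bossiness is kept \cite[Section 1.3]{BM24}.

The two assumptions differ in kind. Non-bossiness is an incentive property. On strict valuations it holds whenever no two agents can misreport so that one gains and the other does not lose, and so it holds for every strongly group-strategyproof mechanism. Neutrality only restricts the designer. Fairness notions ignore the names of the goods, but a mechanism may use the names to break symmetry, and a deterministic mechanism cannot be made symmetric by averaging.

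Without neutrality there are many truthful non-bossy mechanisms. The goods may be split into blocks with different picking orders. The first agent's pick may determine the mechanism used for the others. The agents may trade along cycles, or vote between two allocations that differ in every bundle. These constructions can be nested, and an explicit list of all mechanisms seems unlikely. We therefore ask about their power:

\medskip
\emph{Which requirements can truthful non-bossy mechanisms meet that serial-quota mechanisms cannot?}

\subsection{Our Main Result: Serial-Quota Structure without Neutrality}

We show that a serial-quota mechanism can be found inside every truthful non-bossy mechanism $f$. Choose a set $K$ of goods, and fix for each agent negligible values for the goods outside $K$. The way in which $f$ allocates $K$ is then a mechanism on $K$, which we call a \emph{restriction} of $f$. It is \emph{serial-quota up to renaming} if there is one serial-quota mechanism $g$ such that, for every profile, the goods of $K$ can be renamed so that the restriction and $g$ produce the same allocation. The renaming may depend on the profile, but the order and quotas of $g$ may not. Section~\ref{sec:model} gives formal definitions.

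\begin{theorem}\label{thm:main}
For every $n$ there is a constant $c_n=2^{O(n^2\log n)}$ with the following property. Let $f$ be a deterministic, truthful and non-bossy mechanism for $n$ agents with strict additive valuations over $m$ goods, which may leave goods unallocated. For every integer $1\le k\le m/c_n$, some restriction of $f$ to $k$ goods is serial-quota up to renaming.
\end{theorem}

The theorem does not describe $f$ on all profiles, and its qualifications are needed. It fails without the renaming, it fails without non-bossiness, and $c_n$ cannot be replaced by a constant smaller than $n!$ (Claim~\ref{claim:tight}). It extends to valuation classes that contain the strict additive valuations (Proposition~\ref{prop:general}).

\paragraph{Proof outline.}
We remove the agents one at a time. The difficulty is to find an agent who picks first, because the outcome of a conflict between two agents can depend on the reports of all the others. The following result supplies this agent. An agent's \emph{menu} is the family of bundles that she can obtain by varying her report.

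\begin{theorem}[Dictator Theorem]\label{thm:dictator}
Let $f$ be as in Theorem~\ref{thm:main}. The goods can be partitioned into fewer than $e\cdot n!$ classes so that, for each class $C$, some restriction of $f$ to $C$ satisfies one of the following:
\begin{enumerate}
\item it never allocates any good; or
\item some agent has a menu that does not depend on the other agents' reports, and the sets in this menu cover $C$.
\end{enumerate}
\end{theorem}

\subsection{Implications of Our Main Results}

Throughout, mechanisms are deterministic and, unless stated otherwise, valuations are strict and additive. The impossibility results apply also when ties are allowed, provided the mechanism is truthful and non-bossy on strict profiles.

\subsubsection{Which Requirements Can Be Met}

A \emph{requirement} specifies which allocations are acceptable at each profile. We call it \emph{regular} if it does not depend on the names of the goods, and an acceptable allocation stays acceptable when negligible goods are deleted (Definition~\ref{def:regular}). Examples are approximate maximin share (MMS) fairness, envy-freeness up to one good (EF1), Pareto-optimality, approximately optimal Nash welfare, allocating all goods, and any conjunction of these.

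\begin{application}\label{app:transfer}
Fix a regular requirement for $n$ agents. If a truthful non-bossy mechanism meets it on $m\ge c_nk$ goods, then a serial-quota mechanism meets it on $k$ goods. In particular, truthful non-bossy mechanisms can meet it for every number of goods if and only if serial-quota mechanisms can.
\end{application}

In this sense, neutrality can be assumed without loss of generality. As one consequence, we characterize the shares that truthful non-bossy mechanisms can guarantee for every number of goods (Proposition~\ref{prop:shares}).

\subsubsection{Fairness of Truthful Non-Bossy Mechanisms}

For MMS and EF1, the tools behind Theorem~\ref{thm:main} give exact answers, with no loss of a factor $c_n$.

\begin{application}\label{app:mms}
Let $n\ge2$ and $m\ge n+2$. A truthful non-bossy $\rho$-MMS mechanism, which may leave goods unallocated, exists if and only if $\rho\le 1/\lfloor\frac{m-n+2}{2}\rfloor$.
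\end{application}

This answers the question of \cite{BM24}. The bound was known for two agents when all goods are allocated \cite{ABCM17}, and for neutral non-bossy mechanisms \cite{BM24}. The matching mechanism is due to Amanatidis, Birmpas and Markakis \cite{ABM16}.

For EF1 the names of the goods do help, but only slightly. A truthful, non-bossy and neutral EF1 mechanism allocates at most $n+1$ goods \cite{BM24}. Without neutrality the right number is $2n$.

\begin{application}\label{app:ef1}
Let $n\ge2$. A truthful non-bossy EF1 mechanism gives each agent at most two goods at every strict additive profile. A truthful non-bossy EF1 mechanism that always allocates all goods exists if and only if $m\le 2n$.
\end{application}

\subsubsection{Technical Contributions}

\paragraph{Priority lists.}
At each profile, each good orders the agents who are able to obtain it. An agent on this list may reorder the agents above her, and those below her, by changing her report. She cannot move anyone past herself. We use this to show that no coalition can displace the top agent by raising its values on a suitable class of goods.

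\paragraph{The No-Harm Lemma.}
Suppose that agent $j$ can never win a good against agent $i$, given the reports of the others. Then $j$ cannot hurt $i$ by raising her value for that good, even if this changes the allocation of many other goods. The proof moves a single value to a point between two thresholds. Here we need additive valuations, whereas \cite{BM24} works through lexicographic preferences.

\subsection{Future Work}

We leave open the growth of the best constant in Theorem~\ref{thm:main}, which lies between $n!$ and $2^{O(n^2\log n)}$. We also do not know whether the theorem holds for mechanisms defined only on lexicographic preferences, or whether it has an analogue for chores.

\subsection{Related Work}

\subsubsection{Mechanism Design for Indivisible Goods}

Serial-quota mechanisms were introduced by P\'apai \cite{Papai00a}. Most characterizations of truthful non-bossy mechanisms for allocating bundles assume efficiency \cite{Papai00a,Papai01,Hatfield09} or neutrality \cite{BM24,CY26}. For unit demand, Svensson \cite{Svensson99} treats the neutral case, and P\'apai \cite{Papai00b} and Pycia and \"Unver \cite{PU17} treat the efficient case. The last two papers read control rights off profiles at which the agents compete for one object, and our priority lists follow this idea. The property in Lemma~\ref{lem:impartial}(a) resembles the impartiality axioms of peer ranking \cite{BG14,CFK}.

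Two results assume neither neutrality nor efficiency, and are closest to Theorem~\ref{thm:dictator}. The picking-exchange mechanisms of \cite{ABCM17} also split the goods into parts governed by different agents, for two agents who receive all the goods. We take the notion of strong desire from that paper, and Lemma~\ref{lem:block} is a relative of the Control Lemmas of \cite{ABCM17,BM24}. Root and Ahn \cite{RA20} characterize group-strategyproof mechanisms, under arbitrary constraints, through the two-agent mechanisms obtained by fixing all other reports. We use this device as well. Their characterization assumes that every strict ranking of outcomes can be reported, which is not so for additive valuations over bundles.

\subsubsection{Fair Allocation of Indivisible Goods}

MMS is due to Budish \cite{Budish11}, and EF1 to \cite{LMMS04,Budish11}. Deterministic truthful MMS approximation was studied in \cite{ABM16,ABCM17,BM24}. Randomization changes the picture. Mechanisms that are truthful in expectation can guarantee ex post a fraction of the MMS that is independent of $m$ \cite{BFM26}, and even a constant fraction \cite{MTW26}, though not a fraction that tends to one \cite{BF26}. Our results concern deterministic non-bossy mechanisms only.

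\section{The Model}\label{sec:model}

There is a set $\NN$ of $n$ agents and a set $\MM$ of $m$ goods.

\subsection{Valuations}

A \emph{valuation} is a monotone function $v:2^{\MM}\to\mathbb{R}_{\ge0}$ with $v(\emptyset)=0$. It is \emph{strict} if distinct sets have distinct values. We write $\Add(\MM)$ for the class of strict additive valuations, and $v(x)$ for $v(\{x\})$. Whenever we choose or modify values, we keep the valuation strict. This excludes only finitely many hyperplanes.

An additive valuation $v$ \emph{strongly desires} a set $S$ if $v(x)>v(\MM\setminus S)$ for every $x\in S$. We write $v^x$ for a valuation obtained from $v$ by raising the value of $x$, if necessary, until $\{x\}$ is strongly desired. The resulting ranking of bundles does not depend on the amount added. An agent \emph{claims} $x$ when she replaces her report $v$ by $v^x$. An additive valuation is \emph{nearly uniform} on a set if each good in the set has value in $[1,1+\frac1{2m}]$.

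For a permutation $\pi$ of the goods, $v^\pi$ is defined by $v^\pi(\pi(S))=v(S)$. We apply permutations to profiles and allocations coordinatewise.

\subsection{Mechanisms}

An \emph{allocation} is a tuple $(A_1,\dots,A_n)$ of disjoint subsets of $\MM$, which need not cover $\MM$. A \emph{mechanism} $f$ maps each profile $\vec v\in\Add(\MM)^n$ to an allocation. The \emph{menu} of agent $i$ is
\[
\OO_i(v_{-i})=\{f_i(u,v_{-i}) : u\in\Add(\MM)\}.
\]

\begin{definition}
The mechanism $f$ is \emph{truthful} if $f_i(\vec v)$ is always the $v_i$-best set in $\OO_i(v_{-i})$. It is \emph{non-bossy} if $f_i(u,v_{-i})=f_i(\vec v)$ always implies $f(u,v_{-i})=f(\vec v)$. It is \emph{neutral} if $f(\vec v^{\,\pi})=\pi(f(\vec v))$ for all $\vec v$ and $\pi$.
\end{definition}

The same definitions apply to other classes of strict valuations. In a truthful mechanism, no set in a menu strictly contains another.

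\begin{definition}
A good $x$ is \emph{available} to agent $i$ at $\vec v$ if it belongs to some set in $\OO_i(v_{-i})$. Agent $i$ \emph{covets} $x$ at $\vec v$ if $v_i(x)>v_i(f_i(\vec v))$.
\end{definition}

Availability to $i$ does not depend on $v_i$. For a truthful non-bossy mechanism the following facts are immediate.
\begin{itemize}
\item[(A1)] A good is available to $i$ if and only if she gets it when she claims it.
\item[(A2)] If $i$ changes only the values of goods that are unavailable to her, the allocation does not change.
\item[(A3)] A good that $i$ covets is unavailable to her.
\end{itemize}

\subsection{Serial-Quota Mechanisms and Restrictions}

A \emph{serial-quota mechanism} is given by an order of the agents and by integers $q_i\ge0$ whose sum is at most the number of goods. In her turn, agent $i$ receives her best set of $q_i$ remaining goods. Such a mechanism is truthful, non-bossy and neutral.

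Let $K\subseteq\MM$. For a strict valuation $u$ on $K$ and $t\in\Add(\MM\setminus K)$, let $u+\eps t$ be the valuation $S\mapsto u(S\cap K)+\eps\, t(S\setminus K)$. For all small $\eps>0$, it ranks bundles by $u$ and breaks ties by $t$. The output of a truthful non-bossy mechanism depends only on the rankings of bundles (Lemma~\ref{lem:mono}), so the following is well defined.

\begin{definition}[Restriction]
Let $\vec t\in\Add(\MM\setminus K)^n$. The \emph{restriction} of $f$ to $K$ with \emph{background} $\vec t$ is the mechanism on $K$ given by
\[
f^{K,\vec t}_i(\vec u)=f_i(\vec u+\eps\vec t\,)\cap K\qquad\text{for all sufficiently small }\eps>0 .
\]
\end{definition}

\begin{definition}
A mechanism $f'$ on $K$ is \emph{serial-quota up to renaming} if there is a serial-quota mechanism $g$ on $K$ such that, for every $\vec u\in\Add(K)^n$, some permutation $\pi$ of $K$ satisfies $f'(\vec u^{\,\pi})=\pi(g(\vec u))$.
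\end{definition}

If $f'$ is neutral, this says exactly that $f'=g$.

\section{The Structure of Truthful Non-Bossy Mechanisms}\label{sec:structure}

In this section $f$ is truthful and non-bossy. After recalling monotonicity, we study competition for one good (Section~\ref{sec:lists}) and the influence of one agent on another (Section~\ref{sec:pairs}). We then prove Theorem~\ref{thm:dictator}, and derive Theorem~\ref{thm:main} from it by induction.

\subsection{Monotonicity}

A valuation $v'$ is a \emph{push-up} of $v$ for a set $A$ if $v(Z)\le v(A)$ implies $v'(Z)\le v'(A)$ for all $Z$. The next lemma is standard \cite{Papai01,Hatfield09,BM24}, and holds on every class of strict valuations.

\begin{lemma}[Monotonicity]\label{lem:mono}
If $v'_i$ is a push-up of $v_i$ for $f_i(\vec v)$ for every $i$, then $f(\vec v\,')=f(\vec v)$.
\end{lemma}

\begin{proof}
Change the reports one at a time. The bundle of the agent who changes remains her best set in her menu, so by non-bossiness the allocation is unchanged.
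\end{proof}

Thus an agent who receives $A$ does not change the allocation by any of the following moves:
\begin{itemize}
\item[(M1)] raising values of goods in $A$, or lowering values of goods outside $A$;
\item[(M2)] changing the values of goods that she covets;
\item[(M3)] switching to any valuation that strongly desires $A$.
\end{itemize}
Indeed, each move is a push-up. For (M2), a set worth at most $A$ contains no coveted good. For (M3), a set worth less than $A$ misses a good of $A$.

\begin{lemma}\label{lem:restrict}
Every restriction of $f$ is truthful and non-bossy. A restriction of a restriction of $f$ is a restriction of $f$.
\end{lemma}

\begin{proof}
Truthfulness is inherited, since $u_i+\eps t_i$ ranks bundles by $u_i$ first. Suppose that the reports $u_i+\eps t_i$ and $u_i'+\eps t_i$ give agent $i$ bundles $Z$ and $Z'$ with $Z\cap K=Z'\cap K$. Truthfulness in both directions gives $t_i(Z\setminus K)=t_i(Z'\setminus K)$. So $Z=Z'$, and the two allocations coincide. Finally, for $K\subseteq C$, the restriction of $f^{C,\vec t}$ to $K$ with background $\vec s$ equals $f^{K,\vec s+\delta\vec t}$ for small $\delta>0$, since the two definitions use the same rankings of bundles.
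\end{proof}

\subsection{Priority Lists}\label{sec:lists}

\begin{definition}
Agent $i$ \emph{beats} agent $j\ne i$ on $x$ at $\vec v$ if $i$ gets $x$ when both claim it, that is, at the profile $(v_i^x,v_j^x,v_{-ij})$.
\end{definition}

By (A1), $i$ beats $j$ on $x$ if and only if $x$ is available to $i$ after $j$ claims it.

\begin{lemma}\label{lem:list}
For every $x$ and $\vec v$, the agents to whom $x$ is available can be arranged in a list $L(x,\vec v)$ with the following property: $i$ beats $j$ on $x$ at $\vec v$ if and only if $i$ is on the list and $j$ is either later on the list or absent from it. In particular, beating is transitive.
\end{lemma}

\begin{proof}
Let $T$ be the set of agents to whom $x$ is available. For $S\subseteq\NN$, let $F(S)$ be the allocation when the agents of $S$ claim $x$. If $i\in S$ gets $x$ in $F(S)$, then by (M1) she gets it in $F(S')$ whenever $i\in S'\subseteq S$. In particular, $i\in T$. If no member of $S$ gets $x$ in $F(S)$, then (M1) gives $F(\{i\})=F(S)$ for all $i\in S$, so $S\cap T=\emptyset$.

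Hence, whenever $S$ meets $T$, a member of $S\cap T$ gets $x$ in $F(S)$, and she beats every other member of $S$. Let $\ell_1$ be this agent for $S=\NN$, let $\ell_2$ be this agent for $S=\NN\setminus\{\ell_1\}$, and continue until $T$ is exhausted. Two agents cannot beat each other, and an agent outside $T$ beats nobody. So this list is as required.
\end{proof}

\begin{lemma}\label{lem:impartial}
Fix a good $x$.
\begin{itemize}
\item[(a)] Suppose that $x$ is available to $\ell$ at $\vec v$, and that $\vec v\,'$ differs from $\vec v$ only in the report of $\ell$. Then at both profiles $\ell$ beats the same agents on $x$, and is beaten by the same agents.
\item[(b)] Suppose that $i$ beats $j$ on $x$ at $\vec v$, and that $\vec v\,'$ differs from $\vec v$ only in the reports of $i$ and $j$. Then $j$ does not beat $i$ on $x$ at $\vec v\,'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Whether $\ell$ beats an agent $i$ is a question of availability to $\ell$, so it does not depend on the report of $\ell$. Also, $\ell$ is on the list at both profiles, so at each of them exactly one of $\ell$ and $i$ beats the other.

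(b) Otherwise $x$ is available to $i$ against $v_j^x$, and to $j$ against $(v'_i)^x$. Both would then get $x$ at $((v_i')^x,v_j^x,v_{-ij})$.
\end{proof}

\subsection{Precedence and the No-Harm Lemma}\label{sec:pairs}

In this subsection we fix two agents $i,j$ and the reports of all other agents. We write $f(v,w)$ for the allocation when $i$ reports $v$ and $j$ reports $w$.

\begin{definition}
Agent $i$ \emph{has precedence} over $j$ on $x$ if there is no pair $(v,w)$ at which $j$ beats $i$ on $x$.
\end{definition}

By Lemma~\ref{lem:impartial}(b), an agent who beats the other on $x$ at even one pair of reports has precedence on $x$. So on every good at least one of the two has precedence. We will also use the following fact.
\begin{itemize}
\item[(P)] If $i$ has precedence on $x$ and $j$ gets $x$ at $(v,w)$, then $x$ is available to $i$ against $w$.
\end{itemize}
Otherwise (A2) and (M1) give $f(v^x,w^x)=f(v^x,w)=f(v,w)$, and $j$ beats $i$.

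\begin{lemma}[No-Harm Lemma]\label{lem:noharm}
Let $w'$ be obtained from $w$ by raising the values of goods on which $i$ has precedence over $j$. Then $v(f_i(v,w'))\ge v(f_i(v,w))$ for every $v$. Moreover, every good available to $i$ against $w$ is available to her against $w'$.
\end{lemma}

\begin{proof}
Perturb the raised values slightly, without changing the ranking of bundles, so that raising them one at a time passes only through strict valuations. It then suffices to treat the case in which a single good $x$ is raised.

Let $A=f_i(v,w)$ and $A'=f_i(v,w')$, and suppose that $v(A')<v(A)$. Then $j$ gets $x$ at $(v,w')$, since otherwise $A=A'$ by (M1). By (P), the menu of $i$ against $w'$ has a set containing $x$. Let $B$ be the $v$-best such set. As $x\notin A'$, we have $v(B)<v(A')$. Obtain $u$ from $v$ by raising the value of $x$ so that
\[
v(A')<u(B)<v(A).
\]
At $(u,w')$ agent $i$ gets $B$, so $j$ does not get $x$. By (M1), agent $i$ also gets $B$ at $(u,w)$. But $A$ is in her menu against $w$, and $u(A)\ge v(A)>u(B)$. This contradicts truthfulness.

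For the second statement, apply the first to a valuation $v$ that strongly desires the good in question.
\end{proof}

The next lemma is needed only for the exact bounds of Section~\ref{sec:fair}.

\begin{lemma}[Blocking Lemma]\label{lem:block}
Suppose that $f_i(v,w)=A$ and that $v$ strongly desires $A$. Then every $x\in A$ on which $i$ has precedence is unavailable to $j$ against $v$.
\end{lemma}

\begin{proof}
Agent $j$ does not get $x$ at $(v^x,w^x)$. Two uses of (M1) give $f(v^x,w^x)=f(v^x,w)=f(v,w)$. By (M3), $f(v,w^x)$ is the same allocation. So $j$ does not get $x$ when she claims it against $v$.
\end{proof}

\subsection{The Dictator Theorem}\label{sec:dictator}

Choose a \emph{base profile} $\vec b$ that maximizes the number of pairs $(i,x)$ such that $i$ covets $x$. At $\vec b$, every agent covets every good that is unavailable to her. Otherwise she could claim that good. By (A2) the allocation would stay the same, and there would be one more such pair.

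Put two goods in the same class if they have the same list $L(\cdot,\vec b)$. The number of classes is at most
\[
a_n=\sum_{s=0}^n\frac{n!}{(n-s)!}<e\cdot n! .
\]
Fix a class $C$ with list $L$. Let $T$ be the set of agents on $L$, and let $D=\NN\setminus T$. At $\vec b$, the agents of $D$ covet all goods of $C$. Let $\Omega$ be the set of profiles obtained from $\vec b$ by weakly raising values of goods in $C$. Any agents may do so, by any amounts.

\begin{lemma}\label{lem:robust}
Suppose that $L$ is nonempty, and let $j$ be its first agent. At every $\vec v\in\Omega$, all goods of $C$ are available to $j$.
\end{lemma}

\begin{proof}
We may assume that $v_j=b_j$. We use induction on the size of $I=\{i: v_i\ne b_i\}$. The case $I=\emptyset$ is clear. Otherwise choose $h\in I$ as follows. If $I$ meets $D$, take any $h\in I\cap D$. If not, take the member of $I$ who is last on $L$. Let $I'=I\setminus\{h\}$. For $J\subseteq I$, let $\vec v^{\,J}$ be the profile in which each $i\in J$ reports $v_i$ and each $i\notin J$ reports $b_i$.

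Fix $x\in C$. We show that $j$ beats $h$ on $x$ at $\vec v^{\,I'}$. Call a set $J\subseteq I'$ \emph{safe} if every agent of $\{j\}\cup(I'\setminus J)$ beats $h$ on $x$ at $\vec v^{\,J}$.

\emph{Step 1: the set $J_0=I'\cap D$ is safe.}
If $h\in T$, then $J_0=\emptyset$, and the statement follows from the choice of $h$.

Let $h\in D$. By (M2), $f(\vec v^{\,J_0})=f(\vec b)$. So $h$ still covets $x$ at $\vec v^{\,J_0}$, and $x$ is unavailable to her. By Lemma~\ref{lem:list}, it is enough to show that $x$ is available at $\vec v^{\,J_0}$ to every $i\in T$. Suppose it is not, and let $i$ claim $x$. She does not get $x$, and by (A2) the allocation remains $f(\vec b)$. In this allocation the agents of $J_0$ get no good of $C$, so by (M1) they can return to their base reports without changing it. Thus $i$ does not get $x$ when she claims it at $\vec b$. This contradicts $i\in T$.

\emph{Step 2: a safe set $J\ne I'$ can be enlarged.}
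All agents of $I'\setminus J$ are on $L(x,\vec v^{\,J})$, since they beat $h$. Let $\ell$ be the last of them. If $\ell$ claims $x$ at $\vec v^{\,J}$, the resulting profile lies in $\Omega$ and differs from $\vec b$ only within $I'$. By the induction hypothesis, $x$ is available to $j$ there. So $j$ beats $\ell$ on $x$ at $\vec v^{\,J}$.

At $\vec v^{\,J}$, therefore, every other agent of $\{j\}\cup(I'\setminus J)$ beats $\ell$, and $\ell$ beats $h$. By Lemma~\ref{lem:impartial}(a), these relations persist when $\ell$ switches from $b_\ell$ to $v_\ell$. By transitivity, $J\cup\{\ell\}$ is safe.

\emph{Step 3: the last change.}
By Steps 1 and 2, the set $I'$ is safe. This holds for every $x\in C$. Hence $j$ has precedence over $h$ on all of $C$, given the reports $v_{-jh}$. By the induction hypothesis, all goods of $C$ are available to $j$ at $\vec v^{\,I'}$. By Lemma~\ref{lem:noharm}, they remain available when $h$ raises her report from $b_h$ to $v_h$.
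\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dictator}]
Let the background $\vec t$ consist of the values of $\vec b$ outside $C$. For $\vec u\in\Add(C)^n$ and large $\lambda$, the profile $\lambda\vec u+\vec t$ lies in $\Omega$, and
\[
f^{C,\vec t}_i(\vec u)=f_i(\lambda\vec u+\vec t\,)\cap C\qquad\text{for all }i.
\]
If $L$ is empty, then by (M2) the allocation is $f(\vec b)$ throughout $\Omega$, and no good of $C$ is allocated.

Otherwise let $j$ be the first agent of $L$. Let $\vec u$ and $\vec u\,'$ differ only in the report of some $h\ne j$. Put $\vec v=\lambda\vec u+\vec t$, with $\lambda$ large enough for both profiles. If $h$ claims a good of $C$ at $\vec v$, the profile stays in $\Omega$. So by Lemma~\ref{lem:robust}, agent $j$ beats $h$ on every good of $C$ at $\vec v$, and she has precedence over $h$ on $C$ given $v_{-jh}$.

For $\mu$ much larger than $\lambda$, the valuation $\mu u'_h+t_h$ is obtained from $v_h$ by raising values in $C$. Lemma~\ref{lem:noharm} now gives
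\[
u_j\big(f_j^{C,\vec t}(\vec u\,')\big)\ \ge\ u_j\big(f_j^{C,\vec t}(\vec u)\big).
\]
The same argument applies with $\vec u$ and $\vec u\,'$ exchanged. Since $u_j$ is strict, the two bundles are equal. So the bundle of $j$ in the restriction depends only on her own report. Her menu covers $C$ by Lemma~\ref{lem:robust}.
\end{proof}

\subsection{Proving the Main Result}

Let $c_0=1$ and $c_n=a_1a_2\cdots a_n$. We first show that a restriction agrees with a serial-quota mechanism on all profiles that lead to one particular outcome.

\begin{proposition}\label{prop:outcome}
Let $k\ge1$ and $m\ge c_nk$. There are a set $K$ of $k$ goods, a background $\vec t$, an allocation $A$ of $K$, and a serial-quota mechanism $g$ on $K$ with quotas $q_i=|A_i|$, such that
\[
g(\vec u)=A\quad\Longrightarrow\quad f^{K,\vec t}(\vec u)=A\qquad\text{for all }\vec u\in\Add(K)^n .
\]
\end{proposition}

\begin{proof}
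We use induction on $n$. The case $n=0$ is trivial. For $n\ge1$, some class from Section~\ref{sec:dictator} has at least $m/a_n\ge c_{n-1}k$ goods. By Lemma~\ref{lem:restrict}, we may replace $f$ by the restriction to that class given by Theorem~\ref{thm:dictator}. So assume that $|\MM|\ge c_{n-1}k$ and that some agent $j$ has a fixed menu $\OO$. (If nothing is ever allocated, take any $j$ and $\OO=\{\emptyset\}$.) Let $B$ be a set of maximum size in $\OO$, and let $q=|B|$.

If $q\ge k$, take any $k$-subset $K$ of $B$ and any background. In the restriction, $j$ always gets all of $K$. This is the serial-quota mechanism with $q_j=k$.

Suppose that $q<k$. Fix a report $\beta$ with which $j$ gets $B$. Against $\beta$, the goods of $B$ are never available to the other agents, so by (A2) their values for these goods are irrelevant. Thus $f(\beta,\cdot)$ defines a truthful non-bossy mechanism $f'$ for the agents $\NN\setminus\{j\}$ and the goods $\MM\setminus B$. There are at least $c_{n-1}k-q\ge c_{n-1}(k-q)$ such goods. The induction hypothesis gives $K',\vec t\,',A',g'$ for $f'$, with $|K'|=k-q$.

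Let $K=B\cup K'$, and extend $\vec t\,'$ to $\vec t$ by an arbitrary $t_j$. Let $A$ give $B$ to $j$ and agree with $A'$ on the other agents. Let $g$ begin with $j$, who has quota $q$, and continue with the order and quotas of $g'$.

Assume that $g(\vec u)=A$. Then $B$ is the $u_j$-best subset of $K$ with at most $q$ goods. Every other $Z\in\OO$ has at most $q$ goods, so $Z\cap K\ne B$ and $u_j(Z\cap K)<u_j(B)$. Hence $j$ gets $B$ at $\vec u+\eps\vec t$. By non-bossiness we may replace her report by $\beta$. The other agents therefore get from $K'$ what the restriction of $f'$ gives them at their valuations on $K'$. At these valuations $g'$ outputs $A'$, and so the restriction of $f'$ does too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K,\vec t,A,g$ from Proposition~\ref{prop:outcome}, and let $\vec u\in\Add(K)^n$. Since $|g_i(\vec u)|=|A_i|$ for every $i$, some permutation $\pi$ of $K$ satisfies $\pi(g(\vec u))=A$. As $g$ is neutral, $g(\vec u^{\,\pi})=A$. Hence $f^{K,\vec t}(\vec u^{\,\pi})=A=\pi(g(\vec u))$.
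\end{proof}

The following claim is proved in Appendix~\ref{appendix:tight}.

\begin{claim}\label{claim:tight}
Let $n\ge2$. Theorem~\ref{thm:main} becomes false if $c_n$ is replaced by a constant smaller than $n!$, if the restriction is required to equal a serial-quota mechanism, or if non-bossiness is dropped.
\end{claim}

\section{Implications for Requirements and Valuation Classes}

\subsection{Regular Requirements}

\begin{definition}\label{def:regular}
A \emph{requirement} for $n$ agents is a collection $\Phi$ of pairs $(\vec v,A)$, where $\vec v$ is a strict additive profile over some finite set of goods and $A$ is an allocation of these goods. A mechanism $f$ \emph{meets} $\Phi$ if $(\vec v,f(\vec v))\in\Phi$ for all $\vec v$. The requirement is \emph{regular} if:
\begin{enumerate}
\item it is invariant under bijections between sets of goods; and
\item whenever $\vec u$ is a profile on $K$, $\vec t$ is a background, and $(\vec u+\eps\vec t,A)\in\Phi$ for all sufficiently small $\eps>0$, also $(\vec u,(A_i\cap K)_{i\in\NN})\in\Phi$.
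\end{enumerate}
\end{definition}

For approximate MMS, EF1 and approximate Nash welfare, the second condition follows by letting $\eps\to0$ in the defining inequalities. For Pareto-optimality, an improvement on $K$ extends to all goods by leaving the other goods in place. An intersection of regular requirements is regular. A regular requirement need not treat the agents symmetrically.

\begin{proof}[Proof of Application~\ref{app:transfer}]
Let $f$ meet $\Phi$, and take $K,\vec t,g$ from Theorem~\ref{thm:main}. By the second condition, $f^{K,\vec t}$ meets $\Phi$. So for every $\vec u$ there is $\pi$ with $(\vec u^{\,\pi},\pi(g(\vec u)))\in\Phi$. By the first condition, $(\vec u,g(\vec u))\in\Phi$. For the converse, serial-quota mechanisms are truthful and non-bossy.
\end{proof}

\subsection{Beyond Additive Valuations}

On a larger class of valuations, the same serial-quota mechanism also accounts for the non-additive profiles.

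\begin{proposition}\label{prop:general}
Let $f$ be truthful and non-bossy on a class $\VV\supseteq\Add(\MM)$ of strict valuations. Let $K,\vec t,A,g$ be given by Proposition~\ref{prop:outcome} for its additive profiles. For every profile $\vec u$ of strict valuations on $K$ there is a permutation $\pi$ of $K$ such that
\[
f_i(\vec u^{\,\pi}+\eps\vec t\,)\cap K=\pi(g_i(\vec u))\qquad\text{for all }i,
\]
whenever $\eps>0$ is small enough and $\vec u^{\,\pi}+\eps\vec t\in\VV^n$.
\end{proposition}

The membership condition is automatic when $\VV$ is the class of all strict submodular, XOS, subadditive or monotone valuations, and $\vec u$ is of the same kind.

\begin{proof}
As before, rename the goods so that $g(\vec u)=A$. Let $P_i$ be the union of the bundles in $A$ of the agents who precede $i$ in $g$. Choose $u_i^*\in\Add(K)$ that strongly desires $P_i$, is nearly uniform on $K\setminus P_i$, and ranks the goods of $A_i$ highest there. Then $g(\vec u^{\,*})=A$, so $F_i=f_i(\vec u^{\,*}+\eps\vec t\,)$ satisfies $F_i\cap K=A_i$.

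Suppose that $u_i^*+\eps t_i$ ranks a set $Z$ below $F_i$. Then either $Z\cap K=A_i$ and $t_i(Z\setminus K)<t_i(F_i\setminus K)$, or $Z\cap K$ is a different subset of $K\setminus P_i$ with at most $|A_i|$ goods. In the second case $u_i(Z\cap K)<u_i(A_i)$, because $g(\vec u)=A$. In both cases $u_i+\eps t_i$ ranks $Z$ below $F_i$. Now apply Lemma~\ref{lem:mono}.
\end{proof}

\section{Implications for Fair Division}\label{sec:fair}

\subsection{General Shares}

A \emph{share} $s$ assigns a number to every strict additive valuation on every finite set of goods. We assume that it does not depend on the names of the goods, and does not decrease when goods are added. A mechanism \emph{guarantees} $(s_1,\dots,s_n)$ if $v_i(f_i(\vec v))\ge s_i(v_i)$ for all $i$ and $\vec v$. Different shares can express different entitlements. Let $v_{(r)}$ be the $r$-th largest value of a good under $v$.

\begin{proposition}\label{prop:shares}
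Truthful non-bossy mechanisms can guarantee the shares $(s_1,\dots,s_n)$ for every number of goods if and only if the following holds. For every $m$ there are disjoint, possibly empty, intervals $I_1,\dots,I_n\subseteq\{1,\dots,m\}$ such that $s_i(v)\le\sum_{r\in I_i}v_{(r)}$ for every $i$ and every strict additive $v$ on $m$ goods.
\end{proposition}

\begin{proof}
The requirement is regular, because $s_i(u_i+\eps t_i)\ge s_i(u_i)$. By Application~\ref{app:transfer} we need only consider serial-quota mechanisms. An agent with quota $q$, whose predecessors have total quota $Q$, gets value at least $v_{(Q+1)}+\dots+v_{(Q+q)}$. Equality holds when all agents report $v$. This proves necessity. For sufficiency, give agent $i$ the quota $|I_i|$, and order the agents as their intervals are ordered.
\end{proof}

\subsection{The Maximin Share (MMS)}

The \emph{maximin share} $\MMS(v,n)$ is the maximum, over partitions of $\MM$ into $n$ sets, of the smallest value of a set. A mechanism is \emph{$\rho$-MMS} if $v_i(f_i(\vec v))\ge\rho\cdot\MMS(v_i,n)$ for all $i$ and $\vec v$.

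For $n\ge2$ and $m\ge n+2$, the serial-quota mechanism with quotas $(1,\dots,1,m-n+1)$ is $\rho$-MMS for $\rho=1/\lfloor\frac{m-n+2}{2}\rfloor$ \cite[Theorem 4.1]{ABM16}. It remains to prove the upper bound.

\begin{claim}\label{claim:mms}
Let $f$ be $\rho$-MMS with $\rho>0$. Suppose that at some profile the goods of a set $Z$, with $|Z|<n$, are unavailable to agent $i$. Suppose also that no set in her menu has more than $r$ goods from a set $Y$ disjoint from $Z$. Then
\[
\rho\cdot\left\lfloor \frac{|Y|}{n-|Z|}\right\rfloor\le r .
\]
In particular, at most $n-1$ goods are ever unavailable to an agent.
\end{claim}

\begin{proof}
Let $i$ report values of at least $m$ on $Z$, in $[1,1+\eta]$ on $Y$, and at most $\eta$ elsewhere. Her maximin share is at least $\lfloor |Y|/(n-|Z|)\rfloor$, and she gets value at most $r+m\eta$. Let $\eta\to0$. For the last statement, take $|Z|=n-1$, $|Y|=1$ and $r=0$.
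\end{proof}

The idea is to find two agents who are both shut out of the same $n-2$ goods. The No-Harm Lemma keeps them shut out while we change their reports.

\begin{proof}[Proof of Application~\ref{app:mms}]
Let $f$ be truthful, non-bossy and $\rho$-MMS, with $\rho>0$. Fix a set $X$ of $n-2$ goods, and let $W=\MM\setminus X$, so that $|W|=m-n+2$. Take a profile at which all agents strongly desire $X$ and are nearly uniform on $W$. At least two agents, say $1$ and $2$, get no good of $X$. By (A3), the goods of $X$ are unavailable to both.

Fix the reports of the other agents. Partition $W$ into $W_1$ and $W_2$ so that agent $i\in\{1,2\}$ has precedence over the other on $W_i$. We may assume that $|W_1|\ge|W_2|$.

Let agent $1$ lower her values on $W_2$ until their sum is below $1/2$, and call her new report $v$. Let agent $2$ do the same on $W_1$, and call her new report $w$. By Lemma~\ref{lem:noharm}, neither change makes a new good available to the other agent. So their bundles $A$ and $B$ at $(v,w)$ avoid $X$, and both agents covet all goods of $X$.

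Put $a=|A\cap W_1|$ and $b=|B\cap W_2|$. We have $v(A)<a+1$. Hence, whenever agent $1$ reports $v$ and gets $A$, no set in her menu has more than $a$ goods of $W_1$. The same holds for agent $2$ with $w$, $B$, $b$ and $W_2$.

Let $v^*$ strongly desire $A$. By (M3), the bundles at $(v^*,w)$ are again $A$ and $B$. At this profile the goods of $X\cup(A\cap W_1)$ are unavailable to agent $2$, by (A3) and Lemma~\ref{lem:block}. So $a\le1$ by Claim~\ref{claim:mms}.

\emph{Case 1: $W_2=\emptyset$.} Apply Claim~\ref{claim:mms} to agent $1$ at $(v,w)$, with $Z=X$ and $Y=W$. It gives $\rho\lfloor|W|/2\rfloor\le1$.

\emph{Case 2: $W_2\neq\emptyset$.} Suppose first that $b=0$. Then the goods of $W_2$ are also unavailable to agent $2$ at $(v^*,w)$, which forces $|W_2|=1$ and $a=0$. But then the $m-1\ge n$ goods of $X\cup W_1$ are unavailable to agent $1$ at $(v,w)$, a contradiction.

So there is a good $y\in B\cap W_2$. Let $w^*$ strongly desire $B$. The bundles at $(v,w^*)$ are $A$ and $B$, and the goods of $X\cup\{y\}$ are unavailable to agent $1$, by (A3) and Lemma~\ref{lem:block}. Claim~\ref{claim:mms} with $Z=X\cup\{y\}$ and $Y=W_1$ gives $\rho|W_1|\le1$. As $|W_1|\ge|W|/2$, the bound follows.
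\end{proof}

\subsection{Envy-based Notions}

An allocation is \emph{EF1} if for all $i\ne j$ with $A_j\ne\emptyset$ there is $x\in A_j$ with $v_i(A_i)\ge v_i(A_j\setminus\{x\})$. A mechanism is EF1 if all its allocations are.

For the positive part of Application~\ref{app:ef1}, fix two disjoint blocks of at most $n$ goods each. The agents pick one good each from the first block in the order $1,\dots,n$, and from the second block in the order $n,\dots,1$, for as long as goods remain. Valuations are additive and the blocks are handled independently, so this mechanism is truthful and non-bossy. Each agent $i$ precedes each other agent $j$ in one of the blocks, and does not envy her there. Removing the good of $j$ in the other block, if there is one, removes all envy.

This mechanism can allocate all goods when $m\le2n$, and can give every agent two goods when $m\ge2n$. Appendix~\ref{appendix:ef1} shows that no truthful non-bossy EF1 mechanism ever gives an agent three goods, which completes the proof of Application~\ref{app:ef1}.

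\appendix

\section{Missing Proofs from Section~\ref{sec:structure}}\label{appendix:tight}

\begin{proof}[Proof of Claim~\ref{claim:tight}]
\emph{The factor $n!$.} Split the goods into $n!$ equal blocks, one for each order of the agents. In each block the agents pick one good each, in the order of that block. This mechanism is truthful and non-bossy.

Suppose that $K$ has at least $n$ goods in each of two blocks. Take agents $i,j$ whom these blocks order differently. At any profile of identical valuations on $K$, the restriction gives $i$ a good that is better than one of the goods of $j$, and gives $j$ a good that is better than one of the goods of $i$. A serial-quota mechanism never does this at identical additive valuations, and renaming keeps the valuations identical. So a restriction that is serial-quota up to renaming has at most $m/n!+n\cdot n!$ goods. Let $m\to\infty$.

\emph{Renaming.} Arrange the goods on a line. Agent $1$ picks one good, agent $2$ gets all goods to its right, and the rest are discarded. This mechanism is truthful and non-bossy. In every restriction to at least two goods, the size of the bundle of agent $2$ varies. So no such restriction is a serial-quota mechanism.

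\emph{Non-bossiness.} As in an example of \cite{BM24}, give agent $2$ the favorite good of agent $1$, and discard the rest. This mechanism is truthful, and each restriction is the same rule on fewer goods. If the two agents have different favorite goods, only agent $2$ gets a good, and it is not her favorite. No serial-quota mechanism produces such an outcome.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:fair}}\label{appendix:ef1}

\begin{proof}[Proof of the upper bound in Application~\ref{app:ef1}]
Let $f$ be truthful, non-bossy and EF1. Suppose that at some profile agent $1$ gets a set $A$ with $|A|\ge3$, and let $B$ be the bundle of agent $2$. Fix the reports of all other agents. Partition $\MM$ into $M_1$ and $M_2$ so that agent $i\in\{1,2\}$ has precedence over the other on $M_i$.

\medskip
\emph{Step 1: agent $i\in\{1,2\}$ never gets two goods of $M_i$.}
Suppose she does. By (M3) we may assume that she strongly desires her bundle. By Lemma~\ref{lem:block}, both goods are unavailable to the other agent. By (A2), that agent can raise each of them above the value of her own bundle without changing the allocation. This violates EF1.

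\medskip
\emph{Step 2: the menu of agent $2$.}
Let $v$ strongly desire $A$, and let $\OO$ be the menu of agent $2$ against $v$. By (M3), $B\in\OO$. By non-bossiness, agent $1$ gets $A$ whenever agent $2$ gets $B$ against $v$. Every set in $\OO\setminus\{B\}$ misses a good of $B$. By Lemma~\ref{lem:block} and Step 1, it contains at most one good of $A$, and that good lies in $M_2$.

Let $\gamma=1/(10m)$. Fix positive numbers $(\eta_x)_{x\in\MM}$ with sum below $\gamma$ that, together with $1$, are linearly independent over $\mathbb{Q}$. A \emph{test valuation} gives each good $x$ the value $p_x+\eta_x$, where $p_x=1$ on $A$, $p_x\ge\gamma$ is rational on $B$, and $p_x=0$ elsewhere. Its values are linearly independent over $\mathbb{Q}$. When agent $2$ reports a test valuation against $v$:
\begin{itemize}
\item[(i)] if she gets $B$, then she values $B$ at $2$ or more, by EF1;
\item[(ii)] if she gets $Z\ne B$, then $Z$ contains a good of $A\cap M_2$, and also every $y\in B$ with $p_y\ge3/2$, since otherwise she would prefer $B$.
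\end{itemize}

Let $y\in B$, and take $p_y=3/2$ and $p=\gamma$ on the rest of $B$. By (i) and (ii), \emph{some set in $\OO$ contains $y$ and a good of $A\cap M_2$}. By Step 1, it follows that $y\in M_1$.

With $p=2$ on all of $B$, agent $2$ gets $B$, by (ii). With $p=\gamma$ on all of $B$ she does not, by (i). Lower the goods of $B$ one at a time, and stop at the first change. This gives a good $y\in B$ and a test valuation $w$ with which she gets a set $B^-\neq B$, while she gets $B$ if she raises $y$. So $y\notin B^-$, and $B$ is the $w$-best set in $\OO$ that contains $y$. By (ii), $B^-$ contains a good $z'\in A\cap M_2$.

By (P), agent $1$ gets $y$ at $(v^y,w^y)$. Let $E$ and $F$ be the bundles of agents $1$ and $2$ there. By (M1), these are their bundles against $v^y$ whatever value agent $2$ gives to $y$. Write $v[s]$ and $w[r]$ for $v$ and $w$ with the value of $y$ raised by $s\ge0$ and by $r\ge0$. We ignore the finitely many parameters that create ties.

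\medskip
\emph{Step 3: $F=B^-$.}
Let $A^-$ be the bundle of agent $1$ at $(v,w)$. If $y\in A^-$, then (M1) gives $(E,F)=(A^-,B^-)$. So let $y\notin A^-$. Truthfulness gives $v(E)<v(A^-)$. Also $v(A^-)<v(A)$, since $z'\in A\setminus A^-$. Choose $s$ with
\[
v(A^-)<v(E)+s<v(A),
\]
and let $r_0=w(B^-)-w(B)>0$.

At $(v,w[r])$ the bundles are $(A^-,B^-)$ for $r<r_0$, and $(A,B)$ for $r>r_0$. For every $r$, the set $E$ is the $v$-best set containing $y$ in the menu of agent $1$ against $w[r]$. By the choice of $s$ and non-bossiness, the bundles at $(v[s],w[r])$ are $(E,F)$ for $r<r_0$, and $(A,B)$ for $r>r_0$. Truthfulness for agent $2$ on both sides of $r_0$ gives $w(F)=w(B)+r_0=w(B^-)$. Hence $F=B^-$.

\medskip
\emph{Step 4: two thresholds coincide.}
By Step 2, there is $z\in A\cap M_2$ such that some set in $\OO$ contains both $y$ and $z$. Let $B'$ be the $w$-best such set, and let $\tau_0=w(B)-w(B')>0$. For $0\le\tau\le\tau_0+1$, obtain $w_\tau$ from $w$ by raising $z$ by $\tau$, and raising $y$ by a fixed amount so large that every $w_\tau$ strongly desires $\{y\}$.

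At $(v,w_\tau)$, agent $2$ gets $B$ for $\tau<\tau_0$ and $B'$ for $\tau>\tau_0$. So the bundle $A_\tau$ of agent $1$ is $A$ for $\tau<\tau_0$, and is a set without $z$ for $\tau>\tau_0$. Let $(E_\tau,F_\tau)$ be the bundles at $(v^y,w_\tau)$. By (P), $y\in E_\tau$.

At $(v[s],w_\tau)$, agent $2$ gets $y$ exactly when $s<v(A_\tau)-v(E_\tau)$. As she strongly desires $\{y\}$, she also gets it exactly when it is available to her against $v[s]$, and this does not depend on $\tau$. So $v(A_\tau)-v(E_\tau)$ is constant in $\tau$.

Since $A_\tau$ changes at $\tau_0$, so does $E_\tau$, and by non-bossiness so does $F_\tau$. Only the value of $z$ varies with $\tau$. Therefore $F_\tau$ changes just once, from $F$ to a set $F'$ with $z\in F'\setminus F$, and
\[
w(F)-w(F')=\tau_0=w(B)-w(B').
\]
By Step 3, $z'\in F$, so $z'\ne z$. The sets $F'$ and $B'$ contain $z\in M_2$, so by Step 1 they do not contain $z'$. Nor does $B$, as $z'\in A$. The last display is thus a nontrivial integer relation among the values of $w$. This contradicts their linear independence.
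\end{proof}

\end{document}
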